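# Coupled Layer Factorization for Exact Inversion of Federated Averaging in Pre-Norm Transformers

Claude

*Autonomous unpublished manuscript*

*Abstract* — In federated averaging with secure aggregation, the server sees only the sum of the weight changes that its clients accumulate over several gradient steps. We show that, for pre-norm residual networks and transformers, this sum reveals the training inputs in polynomial time. The weight changes of adjacent layers form a coupled set of matrix factorizations, which we reduce to a pencil that is triangular in the order of training. Two eigendecompositions and one LU factorization then return every input up to sign, together with that order. The algorithm is deterministic and needs no knowledge of the labels, losses, learning rate or number of steps. We give deterministic conditions for its success. We prove that they hold for almost all weights and learning rates, under a mild condition on the data, when the number of processed vectors is at most a quarter of the width. The inputs may be continuous and may be reused over several epochs, and the activations are smooth. At fixed depth, the linear dependence on the width is optimal in general. The results concern exact updates produced by plain stochastic gradient descent.

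## I. Introduction

Federated averaging (FedAvg) [1] trains a model without collecting the data. Each client runs several steps of stochastic gradient descent (SGD) and reports its weight change, and secure aggregation [2] reveals only the sum of these changes. A basic question is whether a passive server, which does not tamper with the model, can efficiently compute the data from this sum.

For a single gradient, the question has been studied extensively. Gradient matching gives approximate reconstructions [3], [4], as does independent component analysis [5]. Tensor decomposition gives provable approximate recovery at specially designed weights [6], and a server that modifies the model can obtain inputs exactly [7]. For a passive server, SPEAR [8] recovers a batch exactly from the low rank and the ReLU sparsity of one layer, in time exponential in the batch size. SPEAR++ [9] accelerates it empirically, and lattice methods apply when the backpropagated signals are binary [10]. For language models, DAGER [11] and SOMP [12] search a finite vocabulary, guided by gradient subspaces.

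Multi-step updates are harder, because the gradients are evaluated at intermediate weights that are hidden and depend on the data. Existing methods simulate the local trajectory [13] or replace it by a surrogate [14], [15]. The methods in [8], [9], [11], [12] have also been tested on such updates.

However, these works do not prove exact polynomial-time recovery of continuous inputs from a multi-step update. Even for one step, the guarantees based on sparsity do not directly extend to the smooth activations used in transformers, as noted in [16]. To our knowledge, both problems have remained open. We solve them for pre-norm networks with parameter-free normalization.

Our argument rests on two observations. Backpropagation through a normalization adds to each error vector a multiple of its own hidden state, which produces a diagonal matrix. The drift of the weights adds combinations of *earlier* hidden states, which makes that matrix triangular and leaves its diagonal intact. The triangular matrices of two adjacent blocks can be computed up to a common congruence. We separate them by a triangular variant of the matrix pencil method [17]. The reduction of coupled factorizations to a generalized eigenvalue problem is also used in [18], [19], and the reading of an order from a triangular zero pattern in [20].

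Section II formulates the problem. Section III gives the algorithm and deterministic recovery conditions. Section IV states the main result, *Theorem 2*, whose proof is completed in the Appendix. Section V discusses its scope, and Section VI concludes.

*Notation:* The $b$th column of $X_l$ is $x_{l,b}$, and similarly for other matrices. We write $\operatorname{col}(\cdot)$ for the column space and $(\cdot)^\dagger$ for the pseudo-inverse. "Analytic" means real analytic on the whole Euclidean space, and "almost every" refers to Lebesgue measure. An analytic function that is not identically zero is nonzero almost everywhere [21].

## II. Problem Formulation

### A. Pre-norm networks

A batch is a matrix $S$ with $d$ rows, whose columns are examples, patches or tokens. Position codes can be included among their coordinates. A network of width $n$ with $L$ blocks computes

$$X_1=V_0S,\qquad Z_l=W_lX_lR_l^{-1},\qquad H_l=F_l(Z_l),\qquad X_{l+1}=X_l+V_lH_l \tag{1}$$

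for $l=1,\dots,L$. Each $X_l$ has $n$ rows. The diagonal matrix $R_l$ has entries $(\|x_{l,b}\|^2+\varepsilon)^{1/2}$, with $\varepsilon>0$ known. Up to a constant factor, this is RMS normalization [22] without a gain. The matrix $H_l$ has $m_l$ rows, and each $F_l$ is of one of two types.

- *Feed-forward.* The rows of $Z$ form $m$ groups of size $k$, and $h_{ib}=\sigma(z_{ib})$, where $z_{ib}\in\mathbb R^k$ is group $i$ of column $b$. The function $\sigma$ is analytic and not affine. This covers GELU, SiLU and tanh ($k=1$), and SwiGLU ($k=2$).
- *Multi-head attention.* Each head has its own rows $Z_q,Z_k,Z_v$ and outputs $Z_vA^T$, where $A$ is the masked row-wise softmax of $Z_q^TZ_k$. Queries have dimension at least two, and the mask lets every column attend to itself. The outputs of the heads are stacked in $H$.

We write $\theta$ for the collection of all $V_l$ and $W_l$.

### B. FedAvg as a coupled factorization

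Every client starts from $\theta$ and takes SGD steps with learning rate $\eta>0$. List the batches of all clients as $S_1,\dots,S_T$, keeping the batches of each client in their order of use. Batch $t$ has an analytic loss $\ell_t(X_{L+1})$, which is not independent of any one of its columns. Labels and step-size schedules are absorbed in $\ell_t$. The losses may also depend analytically on a readout that is trained at rate $\eta$, in which case the preceding requirement refers to the initial readout.

From now on $S=[S_1,\dots,S_T]$, and $N$ is its number of columns. An example used in several epochs is counted each time. We write $a\prec b$ if columns $a$ and $b$ belong to the same client and $a$ is used at a strictly earlier step. For an $N\times N$ matrix $M$, the matrix $[M]_\prec$ keeps the entries $(a,b)$ with $a\prec b$ and sets the others to zero.

Concatenate the matrices in (1) over all batches, each computed with the weights current at its step. In the same way, define $E_l$ from $\partial\ell_t/\partial X_l$ and $D_l$ from $(\partial\ell_t/\partial Z_l)R_l^{-1}$. Put $H_0=S$ and $X_0=0$.

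The server knows the initial weights $V_l,W_l$. It also knows the initial minus the final weights, summed over the clients. For $V_l$ and $W_l$, respectively, these sums are

$$G_l=\eta E_{l+1}H_l^T,\qquad G_l'=\eta D_lX_l^T. \tag{2}$$

The problem is to recover $S$ and $\prec$.

Taken alone, each factorization in (2) is ambiguous up to an invertible $N\times N$ matrix. To couple them, note that column $b$ is processed with the weights

$$W_l^{(b)}=W_l-\eta\sum_{a\prec b}d_{l,a}x_{l,a}^T,\qquad V_l^{(b)}=V_l-\eta\sum_{a\prec b}e_{l+1,a}h_{l,a}^T. \tag{3}$$

With $r=(\|x\|^2+\varepsilon)^{1/2}$, the Jacobian of $x\mapsto x/r$ is $I/r-xx^T/r^3$. The chain rule therefore gives

$$e_{l,b}=e_{l+1,b}+W_l^{(b)T}d_{l,b}-\kappa_{l,b}x_{l,b},\qquad \kappa_{l,b}=\frac{d_{l,b}^TW_l^{(b)}x_{l,b}}{\|x_{l,b}\|^2+\varepsilon}. \tag{4}$$

Substituting (3) into (4) and (1), we obtain

$$E_l=E_{l+1}+W_l^TD_l-X_lM_l,\qquad M_l=\operatorname{diag}(\kappa_{l,1},\dots,\kappa_{l,N})+\eta[D_l^TD_l]_\prec, \tag{5}$$

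$$X_{l+1}=X_l+V_lH_l-\eta E_{l+1}[H_l^TH_l]_\prec. \tag{6}$$

Equation (5) holds for $1\le l\le L$ and (6) for $0\le l\le L$. Both are exact for every learning rate.

## III. Algebraic Algorithm

We work in exact real arithmetic and allow the eigendecomposition of a matrix with distinct real eigenvalues.

### A. Basic assumptions

The assumptions concern only the embedding and the first three blocks.

- **(A1)** $E_1$, $X_1$, $H_1$, $H_2$ and $H_3$ have rank $N$.
- **(A2)** $[E_{l+1},\,W_l^TD_l,\,X_l]$ has rank $3N$ for $l=2,3$.
- **(A3)** All $\kappa_{2,b}$ are nonzero, the ratios $\kappa_{3,b}/\kappa_{2,b}$ are pairwise distinct, and $H_2^TH_2$ has no zero entry.

We do not assume that $S$ has rank $N$. By (5) and (A2), $E_2$ has rank $N$.

### B. Causal matrices

*Definition 1:* An $N\times N$ matrix is *causal* if its $(a,b)$ entry vanishes unless $a=b$ or $a\prec b$.

Since $\prec$ is a strict partial order, causal matrices form an algebra, and their diagonals multiply. The inverse of an invertible causal matrix is a polynomial in that matrix and is therefore causal.

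*Lemma 1:* A causal matrix with distinct diagonal entries has a causal eigenvector matrix with unit diagonal, whose $b$th column belongs to the $b$th diagonal entry.

*Proof:* The coordinate subspaces indexed by $\{a:a\prec b\}$ and by $\{a:a\prec b\}\cup\{b\}$ are invariant. The $b$th diagonal entry is an eigenvalue on the second but not on the first. Its eigenvector thus lies in the second and has a nonzero $b$th coordinate. ∎

The lemma also applies to transposes of causal matrices, with the order reversed.

### C. Recovery of the inputs

*Theorem 1:* Under (A1)–(A3), a deterministic algorithm computes from $\theta$ and (2):

- the number $N$;
- the columns of $S$, up to their numbering and one sign per column;
- the relation $\prec$ on these columns.

It uses two $N\times N$ eigendecompositions and $O(w^3)$ arithmetic operations, where $w$ is the largest dimension of a weight matrix. It does not use $\eta$, the losses or the maps $F_l$.

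The following derivation proves the theorem. Absorbing $\eta$ in the losses does not affect (A1)–(A3), so we take $\eta=1$.

*(i) Bring the layers to a common basis.*

The rank of $G_1$ is $N$. Choose a basis matrix $\tilde E_2$ of $\operatorname{col}(G_1)$. Then $\tilde E_2=E_2C$ for an unknown invertible $C$.

For $l=2$ and then $l=3$, suppose that $\tilde E_l=E_lC$ is known. By (A1) and (A2), the subspaces

$$\operatorname{col}(E_{l+1})=\operatorname{col}(G_l),\quad \operatorname{col}(W_l^TD_l)=\operatorname{col}(W_l^TG_l'),\quad \operatorname{col}(X_l)=\operatorname{col}(G_l'^T)$$

are known, and their sum is direct. By (5), splitting $\tilde E_l$ along this sum yields

$$\tilde E_{l+1}=E_{l+1}C,\qquad Y_l=W_l^TD_lC,\qquad J_l=X_lM_lC.$$

We then compute

$$\tilde X_l=(Y_l^\dagger W_l^TG_l')^T=X_lC^{-T},\qquad Q_l=\tilde X_l^\dagger J_l=C^TM_lC. \tag{7}$$

Likewise, $\tilde H_2=(\tilde E_3^\dagger G_2)^T=H_2C^{-T}$. Equation (6) now gives

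$$P=\tilde E_3^\dagger(\tilde X_2+V_2\tilde H_2-\tilde X_3)=C^{-1}[H_2^TH_2]_\prec C^{-T}. \tag{8}$$

*(ii) Diagonalize the pencil from both sides.*

By (7),

$$Q_2^{-1}Q_3=C^{-1}(M_2^{-1}M_3)C,\qquad Q_2^{-T}Q_3^T=C^{-1}(M_3M_2^{-1})^TC. \tag{9}$$

The two matrices in parentheses are causal, with the distinct diagonal entries $\kappa_{3,b}/\kappa_{2,b}$. Compute eigenvector matrices $\Phi$ and $\Phi'$ of the matrices in (9), listing the eigenvalues in the same order. We may number the unknown columns in that order. By *Lemma 1*,

$$\Phi=C^{-1}U\Lambda,\qquad \Phi'=C^{-1}U'\Lambda',$$

where $U$ and $U'^T$ are causal with unit diagonal, and $\Lambda=\operatorname{diag}(\lambda_b)$ and $\Lambda'$ are invertible and diagonal.

*(iii) Recover the order of training.*

Compute

$$\Omega=\Phi^{-1}PQ_2\Phi=\Lambda^{-1}U^{-1}[H_2^TH_2]_\prec M_2U\Lambda. \tag{10}$$

All factors on the right are causal, and one has zero diagonal. Hence $\Omega_{ab}=0$ unless $a\prec b$. If $a\prec b$ and no $c$ satisfies $a\prec c\prec b$, the other factors contribute only diagonal entries, so

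$$\Omega_{ab}=\lambda_a^{-1}(h_{2,a}^Th_{2,b})\,\kappa_{2,b}\,\lambda_b\ne0.$$

Thus $\prec$ is the transitive closure of the support of $\Omega$.

*(iv) Remove the triangular factors.*

Renumber the columns so that $a\prec b$ implies $a<b$. Then $U$ is upper triangular and $U'$ is lower triangular. Consequently,

$$\Phi'^{-1}\Phi=(\Lambda'^{-1}U'^{-1}\Lambda)(\Lambda^{-1}U\Lambda)$$

is the unique LU factorization whose upper factor has unit diagonal. Elimination gives that factor, and hence

$$\Psi=\Phi(\Lambda^{-1}U\Lambda)^{-1}=C^{-1}\Lambda. \tag{11}$$

We now know $\tilde E_2\Psi=E_2\Lambda$ and $\hat X_2=\tilde X_2\Psi^{-T}=X_2\Lambda^{-1}$.

*(v) Fix the scales and return to the inputs.*

From $G_2'=(D_2\Lambda)\hat X_2^T$ we obtain $D_2\Lambda$, and so each term $d_{2,b}x_{2,b}^T$. These terms determine $W_2^{(b)}$ and $g_b=d_{2,b}^TW_2^{(b)}x_{2,b}$. The $b$th diagonal entry of $\Psi^TQ_2\Psi=\Lambda M_2\Lambda$ is $q_b=\lambda_b^2\kappa_{2,b}\ne0$. By (4),

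$$\varepsilon/\lambda_b^2=g_b/q_b-\|\hat x_{2,b}\|^2. \tag{12}$$

This determines $|\lambda_b|$. We therefore know $E_2\Sigma$ and $X_2\Sigma$ for a diagonal sign matrix $\Sigma$.

Equations (2)–(6) remain valid when all $E_l,D_l,X_l,H_l$ are multiplied on the right by $\Sigma$. We obtain, in turn, $H_1\Sigma$ from $G_1$, $X_1\Sigma$ from (6), $D_1\Sigma$ from $G_1'$, and $E_1\Sigma$ from (3) and (4). The two linear systems involved have unique solutions because $E_2$ and $X_1$ have rank $N$. Finally,

$$S\Sigma=\big((E_1\Sigma)^\dagger G_0\big)^T. \tag{13}$$

Apart from the eigendecompositions, we used a constant number of matrix products and eliminations, and one transitive closure. Since $N\le w$, this proves *Theorem 1*. ∎

TABLE I. ALGEBRAIC INVERSION OF A FEDAVG UPDATE

| Step | Operation |
|---|---|
| Input | Initial weights and summed weight changes (2). |
| 1 | Compute $Q_2$, $Q_3$ and $P$ by (7) and (8). |
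| 2 | Compute the eigenvector matrices $\Phi,\Phi'$ of (9). |
| 3 | Obtain $\prec$ from the support of (10), and sort the columns. |
| 4 | Factor $\Phi'^{-1}\Phi$, and form $\Psi$ by (11). |
| 5 | Fix the scales by (12), and compute (13). |
| Output | The inputs up to sign, and the relation $\prec$. |

## IV. Generic Recovery

We impose one condition on the data.

- **(D)** If $Sc=0$ and $[S^TS]_\prec c=0$, then $c=0$.

It allows repeated examples and $N>d$, as the next lemma shows.

*Lemma 2:* Suppose that each batch has independent columns, and that the subspaces spanned by the inputs of the different clients form a direct sum. Then (D) holds.

*Proof:* Both equations in (D) split over the clients, so it suffices to consider one client. Partition $c$ according to the batches, and put $y_t=\sum_{s>t}S_sc_s$. The equations state that $y_0=0$ and $S_t^Ty_t=0$. Since $y_{t-1}=S_tc_t+y_t$, we have $\|y_{t-1}\|^2=\|S_tc_t\|^2+\|y_t\|^2$. Summation gives $\sum_t\|S_tc_t\|^2=0$, so $c=0$. ∎

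*Theorem 2:* Let $L\ge4$, let block $L$ be feed-forward, and suppose that

$$n\ge4N,\qquad m_1,m_2,m_3\ge N,\qquad m_L\ge3N. \tag{14}$$

Fix the losses, the schedule and a matrix $S$ that satisfies (D).

- For all but finitely many $\rho>0$, training on the inputs $\rho S$ satisfies (A1)–(A3) for almost every $(\eta,\theta)$.
- If $S$ has rank $N$, this holds for every $\rho>0$.

In these cases the algorithm of Table I recovers the inputs, up to sign, and the relation $\prec$.

For a transformer with at least two attention and feed-forward pairs and the usual sizes $m_l\ge n$, condition (14) is simply $N\le n/4$.

*Proof:* Give the embedding $V_0$ its own learning rate $\mu$, and allow all real $\mu$ and $\eta$. Equation (6) for $l=0$ becomes

$$X_1=V_0S-\mu E_1[S^TS]_\prec. \tag{15}$$

All $X_l,H_l,E_l,D_l,\kappa_{l,b}$ are analytic in $(\mu,\eta,\theta)$. Let $g(\mu,\eta,\theta)$ be the product of:

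- the Gram determinants of the matrices in (A1) and (A2);
- the entries of $H_2^TH_2$ and the numbers $\kappa_{2,b}$;
- the differences $\kappa_{3,a}\kappa_{2,b}-\kappa_{3,b}\kappa_{2,a}$ for $a<b$.

Then $g$ is analytic, and (A1)–(A3) hold exactly when $g\ne0$.

The Appendix constructs $\theta^*$ with $g(1,0,\theta^*)\ne0$. The Taylor series of $g(\cdot,\cdot,\theta^*)$ at the origin is therefore nonzero. Its lowest-degree homogeneous term vanishes on only finitely many lines through the origin. Hence, for all but finitely many $\rho$, the analytic function $(\eta,\theta)\mapsto g(\rho^2\eta,\eta,\theta)$ is not identically zero, and so is nonzero almost everywhere.

By (15), the run with inputs $\rho S$, embedding $V_0/\rho$ and common rate $\eta$ has the same hidden quantities as the run with inputs $S$, embedding $V_0$ and $\mu=\rho^2\eta$. Rescaling $V_0$ preserves null sets, which proves the first claim.

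If $S$ has rank $N$, the Appendix also gives $\theta^*$ with $g(0,0,\theta^*)\ne0$. Then no line is exceptional. ∎

*Corollary 1:* Consider a network as in *Theorem 2* and a schedule with any number of epochs, in which no input vector is shared between clients or repeated within a batch. Suppose that there are at most $d$ distinct input vectors, or that there is one client and every batch has at most $d$ columns. Then recovery succeeds for almost every choice of the input vectors, $\eta$ and $\theta$.

*Proof:* By *Lemma 2*, (D) holds for almost every data set. Apply *Theorem 2* on each ray in the space of data sets, and integrate in polar coordinates. ∎

## V. Discussion

### A. Order of the width bound

Suppose that the $N$ input vectors vary freely and that $Nd$ exceeds the number of trained parameters. The map from the data to the update is analytic, so its rank is locally constant almost everywhere, and this rank is less than $Nd$. By the constant rank theorem, almost every data set shares its update with a continuum of others.

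At fixed depth, with $d$ and all layer sizes of order $n$, there are $O(n^2)$ parameters. No algorithm can then recover more than $O(n)$ vectors, so *Theorem 2* is optimal up to a constant factor in this regime.

### B. Remaining ambiguities

Any input coordinate known to be positive, or a one-hot position code, fixes the signs. Some such information is necessary when the losses are unknown. In a feed-forward network with odd $\sigma$, one can negate an input and the corresponding argument of the loss without changing the update.

For every client that takes at least two steps, $\prec$ identifies which inputs belong together, how they were batched, and in which order the batches were used. The algorithm does not group the tokens of one batch into separate sequences.

### C. A single gradient

If every client takes one step, (A1)–(A3) do not involve $\eta$. Every $S$ of rank $N$ is then recovered under (14), for almost every $\theta$ and every $\eta>0$. In this case nonzero normalization gains are also allowed, since they can be absorbed in $W_l$ and removed from $G_l'$. In contrast to [8] and [11], neither sparse activations nor a vocabulary is needed.

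### D. Limitations

The results are exact algebraic statements. We prove no bound on the condition numbers, and we report no experiments. Repeated examples at a small learning rate give nearly dependent hidden states, and (12) is sensitive when $\varepsilon$ is small. We therefore make no claim about noisy or quantized updates. Momentum, adaptive optimizers, weight decay and normalization gains are not covered in the multi-step case.

## VI. Conclusion

We have shown that the aggregated multi-step update of a pre-norm network reduces to a matrix pencil that is triangular in the order of training. This gives a deterministic polynomial-time algorithm that recovers continuous inputs, up to sign, together with that order. It succeeds for almost all weights at a width linear in the number of processed vectors, including over several epochs. In this regime and at exact precision, local steps and aggregation do not hide the data from a passive server.

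## Appendix: Construction of the Weights for Theorem 2

We take $\eta=0$, so that only the embedding moves. We take $\mu=1$, or else $\mu=0$ if $S$ has rank $N$. The construction first uses block $L$ to make the states and errors independent. It then switches on blocks 1–3, and finally adjusts the errors to obtain (A2).

### A. A property of the blocks

Regard $F=F_l$ as acting on all $N$ columns, batch by batch. For $\Gamma\in\mathbb R^{m\times N}$, let $\Delta(Z,\Gamma)=\nabla_Z\operatorname{tr}(\Gamma^TF(Z))$.

*Lemma 3:* If $m\ge N$, both types of block have the following properties.

1. The image of $F$ contains a nonempty open set.
2. $\Delta(Z,\Gamma)$ has rank $N$ for some $(Z,\Gamma)$.
3. The diagonal of $Z^T\Delta(Z,\Gamma)$ takes every value in $\mathbb R^N$.

*Proof:* For a feed-forward block, the range of $\sigma$ contains an interval, which gives 1. Since $\sigma$ is not constant, some $z$ satisfies $z^T\nabla\sigma(z)\ne0$. Set every $z_{ib}=z$. Then $\Delta$ is the Kronecker product $\Gamma\otimes\nabla\sigma(z)$, and $(Z^T\Delta)_{bb}=z^T\nabla\sigma(z)\sum_i\Gamma_{ib}$. This gives 2 and 3.

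For attention, let $Z_v$ collect all value rows. If all heads have the same attention matrix $A$, then $F(Z)=Z_vA^T$, and the value rows of $\Delta$ are $\Gamma A$. In every head, let the query and the key of column $b$ equal $su_b$, where the $u_b$ are distinct unit vectors in a plane. As $s\to\infty$ we have $A\to I$. Thus $A$ is invertible for large $s$, which gives 1 and 2.

For 3, set the queries and keys to zero and take $Z_v$ of rank $N$. Then $Z^T\Delta=Z_v^T\Gamma A$, where $A_{bb}>0$ and $Z_v^T\Gamma$ can be any diagonal matrix. ∎

### B. Independent states and errors

Set $V_1=\dots=V_{L-1}=0$, and write $X=X_1=X_L$ and $E=E_1=E_L$. Let $r_b=(\|x_b\|^2+\varepsilon)^{1/2}$. Choose $V_0$ injective on $\operatorname{col}(S)$.

Let $\sigma$ be the activation of block $L$. One of its homogeneous Taylor terms of degree $j\ge2$ is nonzero at some $\xi\in\mathbb R^k$. Define

$$\varphi(z)=\sigma(2z\xi)-2\sigma(z\xi)+\sigma(0).$$

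Then $\varphi(0)=\varphi'(0)=0$, and $\varphi$ is not identically zero because $2^j\ne2$. Fix $z_*$ with $\varphi(z_*)\varphi'(z_*)\ne0$.

Three units with input weights $2\xi w^T,\xi w^T,0$ and output weights $v,-2v,v$ compute $x\mapsto v\,\varphi(w^Tx/r)$. Reserve one such triple, with parameters $(v_b,w_b)$, for each column $b$. Initially all weights of block $L$ are zero.

We choose the triples batch by batch, so that the columns of $E$ are independent modulo $\operatorname{col}(V_0S)$. Suppose that this has been achieved for the batches before $t$.

First, the columns of $X$ in batches $1,\dots,t$ are independent. Indeed, let $c$ be supported on these batches, with $Xc=0$. The vector $[S^TS]_\prec c$ is supported on the batches before $t$. By (15) and the induction hypothesis, $\mu[S^TS]_\prec c=0$ and $V_0Sc=0$. Hence $Sc=0$. It follows that $c=0$, by (D) if $\mu=1$ and by the rank of $S$ if $\mu=0$.

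For each $b$ in batch $t$ we can therefore choose $w_b$ such that $w_b^Tx_b/r_b=z_*$, and $w_b^Tx_a=0$ for every other column $a$ in batches $1,\dots,t$. At those other columns, triple $b$ has zero value and zero derivative. The computations for the earlier batches are thus unchanged, and so are the columns of $X$ in batch $t$.

Output column $b$ of batch $t$ is now a fixed vector plus $\varphi(z_*)v_b$. Write $f_b=e_{L+1,b}$. As a function of the vectors $v$ of this batch, $v_b^Tf_b$ is analytic and not identically zero. Otherwise $\ell_t$ would be constant along every ray in $v_b$, and hence independent of its $b$th column. Choose these vectors so that all $v_b^Tf_b$ are nonzero.

Let $\mathcal U$ be the span of $\operatorname{col}(V_0S)$ and the columns of $E$ before batch $t$. By (15), it contains the columns of $X$ in batches $1,\dots,t$. Adding a vector $w_b'\in\mathcal U^\perp$ to $w_b$ changes no output in these batches. Among their errors it changes only $e_b$, by

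$$(v_b^Tf_b)\,\varphi'(z_*)\,w_b'/r_b.$$

We can thus prescribe the projections on $\mathcal U^\perp$ of the errors in batch $t$. Since $\dim\mathcal U^\perp\ge n-2N\ge N$, we can make them independent. This completes the induction.

Call the resulting matrices $\bar X$ and $\bar E$, and let $\bar R=\operatorname{diag}(r_b)$. Both $\bar X$ and $\bar E$ have rank $N$.

The matrix $D_L$ has rank $N$ as well. Its row space contains the rows of the $N\times N$ matrix with $(b,a)$ entry

$$(v_b^Tf_a)\,\varphi'(w_b^Tx_a/r_a)/r_a.$$

By construction, this matrix is triangular with nonzero diagonal.

### C. Conditions (A1) and (A3)

For $l=1,2,3$, choose $(\bar Z_l,\Gamma_l)$ and put $\Delta_l=\Delta(\bar Z_l,\Gamma_l)$ and $k_{l,b}=(\bar Z_l^T\Delta_l)_{bb}$. We require that:

- $F_l(\bar Z_l)$ and $\Delta_l$ have rank $N$;
- $F_2(\bar Z_2)^TF_2(\bar Z_2)$ has no zero entry;
- all $k_{2,b}$ are nonzero, and the ratios $k_{3,b}/k_{2,b}$ are distinct.

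These requirements say that finitely many analytic functions do not vanish. By *Lemma 3*, none of them is identically zero, so the requirements can be met together.

Set

$$W_l=\bar Z_l\bar R\bar X^\dagger,\qquad V_l=\tau(\Gamma_l\bar E^\dagger)^T,\qquad l=1,2,3.$$

The run depends continuously on $\tau$. As $\tau\to0$, we have $X_l\to\bar X$ and $E_l\to\bar E$ for $1\le l\le L$. For $l\le3$, it follows that $Z_l\to\bar Z_l$ and $V_l^TE_{l+1}/\tau\to\Gamma_l$. Hence

$$H_l\to F_l(\bar Z_l),\qquad D_l/\tau\to\Delta_l\bar R^{-1},\qquad \kappa_{l,b}/\tau\to k_{l,b}/r_b^2.$$

Fix a sufficiently small $\tau\ne0$. Then (A1) and (A3) hold, and $X_2,X_3,D_1,D_2,D_3,D_L$ have rank $N$.

### D. Condition (A2)

For this $\tau$, let $\mathcal S=\operatorname{col}[X_1,\bar E]$. It contains the columns of $V_1,\dots,V_{L-1}$, and hence those of $X_1,\dots,X_L$. By (14), $\dim\mathcal S^\perp\ge2N$.

Take $n\times N$ matrices $O_2,O_3,O_L$ with columns in $\mathcal S^\perp$. Put $O_1=-(O_2+O_3+O_L)$, and $O_l=0$ for the other blocks. For $l\in\{1,2,3,L\}$, add $(O_lD_l^\dagger)^T$ to $W_l$. This leaves $W_lX_l$ unchanged and adds $O_l$ to $W_l^TD_l$.

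We claim that the new run has the same $X_l,H_l,D_l,\kappa_{l,b}$, with $E_l$ replaced by $E_l+\sum_{j\ge l}O_j$. The forward and backward equations determine the run uniquely, so it suffices to check that these values satisfy them.

- The forward equations of the blocks and $E_{L+1}$ are unchanged, since $W_lX_l$ is.
- Each $V_l^TE_{l+1}$ is unchanged, since for $l<L$ the added columns are orthogonal to $\operatorname{col}(V_l)$. Hence $D_l$ and $\kappa_{l,b}$ are unchanged, and (5) holds.
- $E_1$ is unchanged, since the $O_j$ sum to zero. Hence (15) holds.

This proves the claim. In particular, (A1) and (A3) are preserved.

Since $E_4=E_L$, the choices of $O_L$, $O_3$ and $O_2$ independently prescribe the projections on $\mathcal S^\perp$ of $E_4$, $W_3^TD_3$ and $W_2^TD_2$. Make these projections $B$, $B'$ and $B'$, where $[B,B']$ has rank $2N$. By (5), the projection of $E_3$ is $B+B'$.

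Both $[B,B']$ and $[B+B',B']$ have rank $2N$, while $X_2$ and $X_3$ have rank $N$ and lie in $\mathcal S$. Thus (A2) holds. The resulting weights $\theta^*$ satisfy $g(\mu,0,\theta^*)\ne0$. ∎
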